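# Comparing two determinantal densities can be as hard as estimating them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether two determinantal processes have the same density, given $n$ independent copies of each. For projection processes of rank $k$ on $p$ points, with $2\le k\le p-2$, every test needs a squared Hellinger separation of at least $c\min\{1,k(p-k)/n\}$. Up to a logarithm, this is the estimation rate of Baraud (2013). For projection processes of fixed rank $k\ge2$ on $[0,1]^d$, whose real eigenfunctions lie in a large enough compact Besov ball of mean smoothness $\overline\beta$, testing and estimation both have the exact rate $n^{-2\overline\beta/(2\overline\beta+d)}$. In rank one, testing is polynomially easier than estimation, on finite sets and on Hölder balls. Finally, for $p\ge3$ and $n\ge p^6$, we exhibit a determinantal density on $p$ points whose goodness-of-fit rate against determinantal alternatives is $p^{3/2}/n$, although the model has at most $p^2$ parameters.

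## 1. Introduction

This work originates in a remark of Baraud (2013) on identifiability. A determinantal projection process of rank one has density $|\phi|^2$, so the signs of $\phi$ leave no trace in the data. From rank two on, signs do affect the density, but only through certain products. We show that this has strong statistical consequences.

Baraud estimates a determinantal density from $n$ independent copies of the process. His squared Hellinger risk is at most of order $kp\log n/n$ for projection processes of rank $k$ on $p$ points. It is at most of order $k(\log n/n)^{2\overline\beta/(2\overline\beta+d)}$ when the eigenfunctions have smoothness $\overline\beta$ on $[0,1]^d$. How much can these bounds be improved? Can one at least do better by asking for less, namely by only deciding whether two samples have the same distribution?

In classical models, the second question has a positive answer. For Hölder densities and the squared $\mathbb L_2$-distance, two-sample testing has the rate $n^{-4\beta/(4\beta+d)}$ (Arias-Castro *et al.*, 2018). For distributions on $p$ points and the squared Hellinger distance, it has a rate of at most $p^{3/4}/n$, against $p/n$ for estimation (Diakonikolas and Kane, 2016; Daskalakis *et al.*, 2018). Gerber and Polyanskiy (2024) compare these problems in several other models.

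We prove that this advantage disappears in rank two. On finite sets with $2\le k\le p-2$, and on large enough Besov balls with fixed $k\ge2$, only the logarithms in Baraud's rates can be improved, even for the testing problem. On Besov balls we remove the logarithm. We also determine how the number of observations needed for a fixed accuracy depends on the rank and on the radius. Lastly, we show that knowing one of the two densities does not always bring the usual square-root gain in the dimension.

Baraud (2026) obtains further upper bounds by a Bayes-like method. Brunel *et al.* (2017) and Urschel *et al.* (2017) study the recovery of the kernel on a finite set. The latter paper identifies products of signs along cycles as the main obstacle, and we use this observation. Its lower bound concerns kernels that are far apart while their distributions are close, whereas we need the distributions themselves to be separated. Gatmiry *et al.* (2020) test whether an arbitrary distribution is determinantal, so their alternatives lie outside the model. We know of no earlier lower bound for comparing two determinantal densities of rank at least two.

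Our proofs use mixtures over random signs, as in Ingster and Suslina (2003). The computation in rank two is a relative of the second moment argument of Mossel *et al.* (2015) for the planted partition model.

Section 2 contains the definitions. The results are stated and discussed in Section 3 and proved in Section 4.

## 2. The background

### 2.1. Notations and conventions

The space $(\mathcal X,\mu)$ is either $\{1,\dots,p\}$ with the counting measure or $[0,1]^d$ with the Lebesgue measure, and $\|\cdot\|$ is the norm of $\mathbb L_2(\mu)$. For two densities $f,g$ we set
$$h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2,\qquad d_{TV}(f,g)=\frac12\int|f-g|.$$
*Random signs* are independent and uniform on $\{-1,1\}$. If $s$ is a family of random signs, $s'$ is an independent copy of it. For a random variable $\zeta$, we write $\|\zeta\|_u=(\mathbb E|\zeta|^u)^{1/u}$.

The letters $c,C,c_0,\dots$ denote positive constants. Unless otherwise stated, they are universal when $\mathcal X$ is finite and depend only on the Besov indices when $\mathcal X=[0,1]^d$. Statements of Baraud (2013) are numbered as in the arXiv version.

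### 2.2. Determinantal densities

Densities of point processes are taken with respect to the measure on the finite subsets of $\mathcal X$ which gives mass one to $\varnothing$ and is induced by $\mu^{\otimes j}/j!$ on the subsets of size $j$.

Let $\Phi=(\phi_j)$ be an orthonormal family of complex-valued functions and $J$ a finite set of indices. The associated *projection density*, of rank $|J|$, is
$$\Pi^\Phi_J(\alpha)=\big|\det(\phi_j(x))_{x\in\alpha,j\in J}\big|^2\quad\text{if }|\alpha|=|J|,$$
and zero otherwise. For $\lambda_j\in[0,1]$ with $\sum_j\lambda_j^2<\infty$, the *determinantal density* with parameters $(\Phi,\lambda)$ is
$$\Pi^{\Phi,\lambda}=\sum_J\Big(\prod_{j\in J}\lambda_j^2\prod_{j\notin J}(1-\lambda_j^2)\Big)\Pi^\Phi_J .$$
We write $\mathcal D$ for the set of all these densities.

When $\mathcal X=\{1,\dots,p\}$, a process $N$ has its density in $\mathcal D$ if and only if there is a Hermitian matrix $K$, with spectrum in $[0,1]$, such that $\mathbb P[T\subset N]=\det K_{T,T}$ for all $T$ (Hough *et al.*, 2006). In this case $\mathcal D_{p,k}$ denotes the set of projection densities of rank $k$. Replacing $N$ by its complement maps $\mathcal D_{p,k}$ onto $\mathcal D_{p,p-k}$.

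### 2.3. Estimation and testing

The minimax risk of a class $\mathcal M$ of densities is
$$\mathcal E_n(\mathcal M)=\inf_{\widehat\Pi}\sup_{\Pi\in\mathcal M}\mathbb E\big[h^2(\Pi,\widehat\Pi)\big],$$
where $\widehat\Pi$ is based on an $n$-sample with density $\Pi$.

Suppose now that we observe two independent $n$-samples with unknown densities $\Pi,\Pi'\in\mathcal M$. A test *separates at level $\delta$* if it accepts with probability at least $9/10$ whenever $\Pi=\Pi'$, and rejects with probability at least $9/10$ whenever $h^2(\Pi,\Pi')\ge\delta$. We denote by $\mathcal T_n(\mathcal M)$ the infimum of the $\delta$ for which such a test exists. We define $\mathcal G_n(\Pi_0,\mathcal M)$ in the same way when $\Pi'=\Pi_0$ is known.

Given an estimator with maximal risk $\rho$, one may reject when $h(\widehat\Pi,\widehat\Pi')\ge\sqrt\delta/2$. This test can only fail if one of the two estimates is at distance at least $\sqrt\delta/4$ from its target, which has probability at most $32\rho/\delta$. Hence
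$$\mathcal T_n(\mathcal M)\le320\,\mathcal E_n(\mathcal M).\tag{2.1}$$
Our aim is to reverse this inequality.

## 3. Statistical results

### 3.1. The main result

Let $\mathcal X=\{1,\dots,p\}$. Baraud (2013, Section 4.2) proves that $\mathcal E_n(\mathcal D_{p,k})\le Ckp\log n/n$ for $n\ge2$. Passing to complements when $k>p/2$, we get
$$\mathcal E_n(\mathcal D_{p,k})\le C\,\frac{k(p-k)\log n}{n}.\tag{3.1}$$

The class $\mathcal D_{p,1}$ consists of all distributions on $p$ points. Daskalakis *et al.* (2018, Theorem 5) show that $O(p^{3/4}/\delta)$ observations distinguish equal distributions from those with $h^2\ge\delta$, with error probabilities at most $1/3$. A majority vote then gives
$$\mathcal T_n(\mathcal D_{p,1})=\mathcal T_n(\mathcal D_{p,p-1})\le C\,\frac{p^{3/4}}n.\tag{3.2}$$
No such gain is possible for the intermediate ranks.

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $n\ge1$ and $2\le k\le p-2$,*
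$$\mathcal T_n(\mathcal D_{p,k})\ge c\,\min\Big\{1,\frac{k(p-k)}n\Big\}.$$
*The bound also holds for the subclass with real eigenfunctions.*

By (2.1) and (3.1), estimating both densities and comparing the estimates is therefore optimal up to a logarithm. Since $d_{TV}\ge h^2$, more than $k(p-k)$ observations are also needed to detect a small fixed difference in total variation.

Let us describe the densities used in the proof. Most of the time the process equals $\{1,\dots,k\}$. Sometimes one of these points is exchanged for an outside point, and all such exchanges are equally likely. More rarely two points are exchanged. A given double exchange is then allowed or forbidden according to the product of four entries of a hidden $(p-k)\times k$ matrix of signs. These constraints cannot be detected until the number of observed double exchanges is comparable with the number of signs.

### 3.2. Rates of convergence

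Let $\mathcal X=[0,1]^d$, $\beta\in(0,\infty)^d$ and $q\in(0,\infty]$. With $\overline\beta$ the harmonic mean of the $\beta_i$, we assume throughout that
$$b=\frac{\overline\beta}{d}=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1}>\max\Big\{\frac1q-\frac12,\,0\Big\}.$$
Let $\omega_i(\phi,t)$ be the $\mathbb L_q$-modulus of smoothness of order $m_i=\lfloor\beta_i\rfloor+1$ in direction $i$. The anisotropic Besov semi-norm is
$$|\phi|_{\beta,q}=\sum_{i=1}^d\Big(\int_0^1\big[t^{-\beta_i}\omega_i(\phi,t)\big]^q\,\frac{dt}t\Big)^{1/q},$$
with a supremum when $q=\infty$ (Hochmuth, 2002).

We denote by $\mathcal P(k,R)$ the set of projection densities of rank $k$ with real eigenfunctions satisfying $|\phi_j|_{\beta,q}\le R$. This is the class of Proposition 8 in Baraud (2013). For a sequence $\mathbf R=(R_j)$ of nonnegative numbers, $\mathcal D(\mathbf R)$ is the set of densities $\Pi^{\Phi,\lambda}$ with real eigenfunctions such that
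$$\lambda_j\big(1+|\phi_j|_{\beta,q}\big)\le R_j\quad\text{whenever }\lambda_j>0.$$

A standard entropy argument gives an upper bound without logarithms.

**Proposition 1.** *For all $\mathbf R$ and $n\ge1$,*
$$\mathcal E_n(\mathcal D(\mathbf R))\le C\,n^{-\frac{2b}{2b+1}}\sum_{j\ge1}R_j^{\frac2{2b+1}}.$$

The next theorem provides lower bounds, already for the testing problem.

**Theorem 2.** *There are constants $R_0,c,C>0$, depending only on $(\beta,q)$, with the following property. Let $k\ge2$ and $R\ge R_0\,k^{\,b+1/2-1/\max\{q,1\}}$, and set*
$$n_*=k^{1+1/(2b)}R^{1/b}.$$
*Then, for all $n\ge1$,*
$$\mathcal T_n(\mathcal P(k,R))\ge c\,\min\Big\{1,\frac{R^{1/b}}n\Big\}^{\frac{2b}{2b+1}},\tag{3.3}$$
$$\mathcal T_n(\mathcal P(k,R))\ge c\,\min\Big\{1,\frac{n_*}n\Big\}^{\frac{4b}{4b+1}},\tag{3.4}$$
$$\mathcal E_n(\mathcal P(k,R))\le C\Big(\frac{n_*}n\Big)^{\frac{2b}{2b+1}}.\tag{3.5}$$

Together with (2.1), the theorem has two sharp consequences.

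- For fixed $k$ and $R$, both $\mathcal T_n$ and $\mathcal E_n$ are of exact order $n^{-2\overline\beta/(2\overline\beta+d)}$, by (3.3) and (3.5).
- For any small enough fixed accuracy, testing and estimation both require a number of observations of exact order $n_*$, uniformly in $k$ and $R$, by (3.4) and (3.5).

We do not determine the order of $\mathcal T_n$ when $k$ and $n/n_*$ both tend to infinity.

Some lower bound on $R$ in terms of $k$ is unavoidable. Indeed, the unit vectors with $|\phi|_{\beta,q}\le R$ form a totally bounded set, by (4.6) below, so its orthonormal families have bounded size. For the same reason, the classes of Proposition 9 in Baraud (2013), which impose a single radius on infinitely many eigenfunctions, are empty as stated. The classes $\mathcal D(\mathbf R)$ avoid this difficulty. Since they contain $\mathcal P(2,\min\{R_1,R_2\}-1)$, we obtain the following result.

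**Corollary 1.** *Assume that $\sum_jR_j^{2/(2b+1)}<\infty$ and that $R_1,R_2$ exceed a constant depending only on $(\beta,q)$. Then $\mathcal T_n(\mathcal D(\mathbf R))$ and $\mathcal E_n(\mathcal D(\mathbf R))$ are both of exact order $n^{-2\overline\beta/(2\overline\beta+d)}$.*

The summability condition holds, for instance, when the $\lambda_j$ decrease geometrically and the $|\phi_j|_{\beta,q}$ grow polynomially.

The assumption $k\ge2$ cannot be dropped.

**Proposition 2.** *Let $q=\infty$ and $R>0$. Then, with $C$ depending on $\beta$ and $R$,*
$$\mathcal T_n(\mathcal P(1,R))\le C\,n^{-\frac{8b}{8b+3}}\quad\text{for all }n\ge1.$$

This is polynomially faster than the rate $n^{-8b/(8b+4)}$ of density estimation.

### 3.3. Case of a known density

We return to $\mathcal X=\{1,\dots,p\}$, where $\mathcal D$ is described by $p^2$ real parameters. In a Gaussian linear model of dimension $D$, the squared separation for testing a given point is of order $\sqrt D/n$ (Baraud, 2002). This suggests the rate $p/n$, which turns out to be wrong.

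**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $p\ge3$ and $n\ge p^6$, some $\Pi_0\in\mathcal D$, depending on $p$ and $n$, satisfies*
$$c\,\frac{p^{3/2}}n\le\mathcal G_n(\Pi_0,\mathcal D)\le C\,\frac{p^{3/2}}n.$$
*Moreover, every confidence set with coverage at least $9/10$ over $\mathcal D$ has squared Hellinger diameter at least $cp^{3/2}/n$, with probability at least $3/4$ under $\Pi_0$.*

The densities used for this lower bound are within a factor two of the uniform one, so the effect is not due to rare configurations. We do not know whether $p^{3/2}/n$ is the largest rate over all $\Pi_0\in\mathcal D$.

## 4. Proofs

### 4.1. Preliminary results

We use the inequality of Bonami (1970) in the following form: for random signs $(s_i)$, real coefficients $c_{ij}$ and every integer $u\ge1$,
$$\Big\|\sum_{i<j}c_{ij}s_is_j\Big\|_u\le u\Big(\sum_{i<j}c_{ij}^2\Big)^{1/2}.\tag{4.1}$$
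If $\|\zeta\|_u\le au$ for all integers $u\ge1$ and $ea<1$, then $u!\ge(u/e)^u$ gives
$$\mathbb E\,e^{\zeta}\le(1-ea)^{-1}.\tag{4.2}$$
If the densities $\Pi_s$ vanish wherever the density $\overline\Pi$ does, the Cauchy–Schwarz inequality and $1+x\le e^x$ give
$$4\,d_{TV}^2\big(\mathbb E\,\Pi_s^{\otimes m},\overline\Pi^{\otimes m}\big)\le\mathbb E\exp\Big[m\int\frac{(\Pi_s-\overline\Pi)(\Pi_{s'}-\overline\Pi)}{\overline\Pi}\Big]-1.\tag{4.3}$$

**Lemma 1.** *Let $(\Pi_s)$ be a family in $\mathcal M$ indexed by random signs, and let $\overline\Pi$ be any density. If*
$$d_{TV}\big(\mathbb E\,\Pi_s^{\otimes2n},\overline\Pi^{\otimes2n}\big)\le\frac1{20}\quad\text{and}\quad\mathbb P\big[h^2(\Pi_s,\Pi_{s'})\ge\delta\big]\ge\frac13,$$
*then $\mathcal T_n(\mathcal M)\ge\delta$.*

*Proof.* Taking marginals, $\mathbb E\,\Pi_s^{\otimes n}$ is within $1/20$ of $\overline\Pi^{\otimes n}$. Hence the mixtures $\mathbb E[\Pi_s^{\otimes n}\otimes\Pi_s^{\otimes n}]$ and $\mathbb E[\Pi_s^{\otimes n}\otimes\Pi_{s'}^{\otimes n}]$ are within $3/20$ of each other. A test separating at level $\delta$ would reject with probability at most $1/10$ under the first and at least $3/10$ under the second. This is impossible. ∎

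To check the second condition, we shall use that a random variable with values in $[0,1]$ and mean $1/2$ is at least $1/4$ with probability at least $1/3$.

### 4.2. Proof of Theorem 1

**The family.** Let $\ell=p-k$, $0<\tau\le1/8$ and $t=\sqrt{\tau/(k\ell)}$. For an $\ell\times k$ matrix $s$ of signs, set $X=ts$. Let $\Pi_s$ be the projection density whose eigenfunctions are the orthonormal columns of
$$U_s=\begin{pmatrix}I_k\\X\end{pmatrix}(I_k+X^\top X)^{-1/2}.$$
We shall prove that, for a universal constant $c_0>0$,
$$n\tau^2\le c_0k\ell\quad\Longrightarrow\quad\mathcal T_n(\{\Pi_s\})\ge\tau^2/40.\tag{4.4}$$
The theorem follows by taking $\tau^2=\min\{1/64,c_0k\ell/n\}$.

A configuration $\alpha$ of size $k$ is obtained from $\{1,\dots,k\}$ by removing a subset $J$ and adding $k+I$, where $I\subset\{1,\dots,\ell\}$ and $|I|=|J|=j$. We then have
$$\Pi_s(\alpha)=\frac{w_s(\alpha)}{Z_s},\qquad w_s(\alpha)=t^{2j}(\det s_{I,J})^2,\qquad Z_s=\sum_\alpha w_s(\alpha)=\det(I_k+X^\top X)\le e^\tau .$$

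**Separation.** When $j=2$, $(\det s_{I,J})^2$ equals $0$ or $4$, each with probability $1/2$. There are $\binom k2\binom\ell2\ge(k\ell)^2/16$ such configurations. With probability at least $1/3$, the values for $s$ and $s'$ differ on at least a quarter of them. On each of these, one density vanishes and the other is at least $4t^4e^{-\tau}$. In that case
$$h^2(\Pi_s,\Pi_{s'})\ge\frac12\cdot\frac{(k\ell)^2}{64}\cdot4t^4e^{-\tau}\ge\frac{\tau^2}{40}.$$

**Comparison with permanents.** We view the entries of $s$ as the edges of a complete bipartite graph, and write $s_F$ for the product of the signs in a set $F$ of edges. Expanding the determinant,
$$w_s(\alpha)=t^{2j}\sum_{\mathfrak m,\mathfrak m'}\pm\,s_{\mathfrak m}s_{\mathfrak m'},$$
where $\mathfrak m,\mathfrak m'$ run over the perfect matchings between $I$ and $J$. The sign is $+$ when $\mathfrak m=\mathfrak m'$, and all the other terms have mean zero. Let $w_s^+(\alpha)$ be the same sum with every $\pm$ replaced by $+$. Set
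$$Z_s^+=\sum_\alpha w^+_s(\alpha),\qquad\overline w=\mathbb E\,w_s,\qquad\overline Z=\mathbb E\,Z_s=\sum_{\mathfrak m}t^{2|\mathfrak m|},\qquad\overline\Pi=\overline w/\overline Z,$$
where the sum defining $\overline Z$ is over all matchings of the graph. Finally, let
$$\kappa=\mathbb E\big[(Z^+_s/\overline Z)^{4n}\big]-1.$$

Every monomial in the signs has expectation $0$ or $1$. Expanding the products, we therefore get, for all $\alpha_1,\dots,\alpha_m$,
$$\Big|\mathbb E\prod_{i=1}^mw_s(\alpha_i)-\prod_{i=1}^m\overline w(\alpha_i)\Big|\le\mathbb E\prod_{i=1}^mw^+_s(\alpha_i)-\prod_{i=1}^m\overline w(\alpha_i).$$
Let $Y=(Z_s/\overline Z)^{2n}$. Summing this inequality over the configurations, with $m=2n$, gives
$$\sum\big|\mathbb E[Y\,\Pi_s^{\otimes2n}]-\overline\Pi^{\otimes2n}\big|\le\mathbb E\big[(Z_s^+/\overline Z)^{2n}\big]-1\le\kappa.$$
Summing it with $m=4n$ gives $\mathbb EY^2\le1+\kappa$. Since $\mathbb EY\ge1$ by Jensen's inequality, $\mathbb E|Y-1|\le\sqrt\kappa$. Consequently,
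$$2\,d_{TV}\big(\mathbb E\,\Pi_s^{\otimes2n},\overline\Pi^{\otimes2n}\big)\le\kappa+\sqrt\kappa.\tag{4.5}$$

**Reduction to cycles.** If two matchings cover the same vertices, their symmetric difference is a family $\Gamma$ of vertex-disjoint cycles. Given $\Gamma$, the edges of each cycle can be shared between the two matchings in two ways. The common edges form an arbitrary matching that avoids the vertices of $\Gamma$, and the total weight of such matchings is at most $\overline Z$. Writing $y_\gamma=2t^{|\gamma|}s_\gamma$ for a cycle $\gamma$ with $|\gamma|$ edges, we obtain
$$Z_s^+/\overline Z=\sum_\Gamma a_\Gamma\prod_{\gamma\in\Gamma}y_\gamma,\qquad0\le a_\Gamma\le1.$$

As a series in the variables $y_\gamma$, this is dominated coefficient by coefficient by $\exp(\sum_\gamma y_\gamma)$. The domination is preserved by taking powers, and every monomial in the $y_\gamma$ has a nonnegative expectation. Hence
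$$1+\kappa\le\mathbb E\,e^{4n\xi},\qquad\xi=\sum_\gamma y_\gamma=\sum_{j\ge2}\frac{t^{2j}}j\,\theta_j,$$
where
$$\theta_j=\sum s_{i_1a_1}s_{i_2a_1}s_{i_2a_2}\cdots s_{i_ja_j}s_{i_1a_j}.$$
This sum runs over the sequences of distinct rows $i_1,\dots,i_j$ and distinct columns $a_1,\dots,a_j$. It lists each cycle of length $2j$ exactly $2j$ times.

**Moments of the cycle sums.** We reduce $\theta_j$ to a quadratic form by random selection, a decoupling device used by Bourgain and Tzafriri (1987). Colour each edge red or blue with probability $1/2$, independently of everything else. Let $\widetilde\theta_j$ be the sum of the terms of $\theta_j$ for which $(i_1,a_1)$ and $(i_2,a_2)$ are red and the other $2j-2$ edges are blue. Then $\theta_j=4^j\,\mathbb E[\widetilde\theta_j\mid s]$.

Given the colours and the blue signs, $\widetilde\theta_j$ is a quadratic form in the red signs, of the type in (4.1). It has at most $(k\ell)^2/2$ coefficients. Since the two red edges fix two rows and two columns, each coefficient is at most $2(k\ell)^{j-2}$ in absolute value. By (4.1) and Jensen's inequality,
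$$\|\theta_j\|_u\le\sqrt2\,u\,4^j(k\ell)^{j-1}.$$
Since $\tau\le1/8$, it follows that
$$\|4n\xi\|_u\le\frac{4nu}{k\ell}\sum_{j\ge2}(4\tau)^j\le\frac{128\,n\tau^2}{k\ell}\,u\le128\,c_0\,u .$$
By (4.2), the right-hand side of (4.5) is at most $1/10$ when $c_0$ is small enough. Lemma 1 now gives (4.4). ∎

### 4.3. Proof of Proposition 1

Let $\mathbb B$ be the set of real functions with $\|\phi\|+|\phi|_{\beta,q}\le1$. We first recall why its $\mathbb L_2$-covering numbers satisfy the classical bound
$$\log\mathcal N(\mathbb B,\eta)\le C\eta^{-1/b}\quad\text{for all }\eta>0.\tag{4.6}$$

We use a result of Akakpo (2009), stated as Proposition 7 in Baraud (2013). For every integer $D\ge1$, there are at most $e^{CD}$ linear spaces of dimension at most $CD$ such that each $\phi\in\mathbb B$ is within $CD^{-b}$ of one of them.

Let $\psi_i$ be such an approximation for $D=2^i$, and let $\psi_{-1}=0$. The increment $\psi_i-\psi_{i-1}$ has norm at most $C2^{-ib}$ and lies in one of $e^{C2^i}$ spaces of dimension at most $C2^i$. For $0\le i\le I$, it can thus be approximated within $2^{-Ib+i-I}$ by an element of a fixed set of log-cardinality at most $C2^i(1+I-i)$. Summing over $i$ gives a $C2^{-Ib}$-net of $\mathbb B$ of log-cardinality at most $C2^I$. This proves (4.6), and the same bound follows for $\mathbb B\times[0,1]$.

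Set $\check\lambda_j=1-(1-\lambda_j^2)^{1/2}$. Proposition 4 of Baraud (2013) states that
$$h^2(\Pi^{\Phi,\lambda},\Pi^{\Phi',\lambda'})\le\sum_j\Big[2(\lambda_j-\lambda'_j)^2+2(\check\lambda_j-\check\lambda'_j)^2+5\lambda_j'^2\|\phi_j-\phi'_j\|^2\Big].$$
With $d_j=\|\lambda_j\phi_j-\lambda_j'\phi_j'\|$, we have $|\lambda_j-\lambda_j'|\le d_j$ and $\lambda'_j\|\phi_j-\phi_j'\|\le2d_j$. The right-hand side is therefore at most $22\sum_j[d_j^2+(\check\lambda_j-\check\lambda_j')^2]$.

We may assume that the series in the proposition converges. On $\mathcal D(\mathbf R)$, the pair $(\lambda_j\phi_j,\check\lambda_j)$ lies in $R_j(\mathbb B\times[0,1])$. We cover this set by balls of radius $\eta_j$, where
$$\eta_j^2=R_j^{2/(2b+1)}\,n^{-2b/(2b+1)}.$$
By (4.6), the logarithm of their number is at most $Cn\eta_j^2$. Choose one density for each combination of balls that occurs. We obtain a finite set of log-cardinality at most $Cn\sum_j\eta_j^2$, which approximates $\mathcal D(\mathbf R)$ within $C\sum_j\eta_j^2$ in squared Hellinger distance.

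For any finite set $\mathcal F$ of densities, there is an estimator whose risk is at most $C[h^2(\Pi,\mathcal F)+n^{-1}\log|\mathcal F|]$ for all $\Pi$ (Birgé, 2006; Baraud, 2013, Proposition 5). Applied to our set, it has risk at most $C\sum_j\eta_j^2$. ∎

### 4.4. Proof of Theorem 2

We take $R_0\ge1$. Inequality (3.5) follows from Proposition 1 with $R_j=2R$ for $j\le k$ and $R_j=0$ otherwise.

**Bumps.** Fix two disjoint closed cubes $A_1,A_2\subset(0,1)^d$. Fix also a real $C^\infty$ function $g$, with compact support in $(0,1)^d$, such that $\int g=0$ and $\|g\|=1$.

Given an integer $M\ge1$, cut one of the cubes into $M_i=\lceil M^{b/\beta_i}\rceil$ equal parts along each direction $i$. This produces between $M$ and $2^dM$ boxes, of which we keep $Q_1,\dots,Q_M$. Let $g_j$ be the copy of $g$ rescaled to $Q_j$ and normalized in $\mathbb L_2$. We call $(g_j)$ a *system of $M$ bumps*.

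For $t\le1/M_i$, the differences of order $m_i$ and step at most $t$ of the $g_j$ in direction $i$ are bounded by $CM^{1/2}(tM_i)^{m_i}$. Their supports have measure at most $C/M$ and bounded overlap. For larger $t$, we bound the modulus of smoothness by a multiple of the $\mathbb L_q$-norm. Thus
$$\omega_i\Big(\sum_ja_jg_j,t\Big)\le CM^{1/2-1/q}\,|a|_{\ell_q}\min\{1,(tM_i)^{m_i}\}.$$
Since $m_i>\beta_i$ and $M_i^{\beta_i}\le CM^b$, integration gives
$$\Big|\sum_ja_jg_j\Big|_{\beta,q}\le CM^{b+1/2-1/q}\,|a|_{\ell_q}.\tag{4.7}$$

**Proof of (3.3).** Fix a smooth real function $v_1$ of unit norm which equals a constant $\nu>0$ on $A_1$ and vanishes on $A_2$. Let $v_2,\dots,v_k$ be a system of $k-1$ bumps in $A_2$, and let $g_1,\dots,g_M$ be a system of $M\ge2$ bumps in $A_1$. For $0<\varepsilon\le1$ and $s\in\{-1,1\}^M$, set
$$\phi_2=\sqrt{1-\varepsilon^2}\,v_2+\frac{\varepsilon}{\sqrt M}\sum_{i=1}^Ms_ig_i,\qquad\phi_j=v_j\quad\text{for }j\ne2.$$
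These functions are orthonormal because $\int g_i=0$. By (4.7), their projection density $\Pi_s$ belongs to $\mathcal P(k,R)$, provided that $R_0$ is large enough and $\varepsilon M^b\le c_1R$ for a small enough constant $c_1$.

The functions $v_3,\dots,v_k$ contribute independent points, in separate boxes, whose laws do not involve $s$. We may therefore compute with $k=2$, so that
$$\Pi_s(\{x,y\})=\big(\phi_1(x)\phi_2(y)-\phi_1(y)\phi_2(x)\big)^2.$$
This depends on $s$ only if the two points lie in distinct boxes of $A_1$, say $x\in Q_i$ and $y\in Q_j$. With $\overline\Pi=\mathbb E\,\Pi_s$, we then have $\Pi_s=\overline\Pi\,(1-s_is_jz)$, where
$$\overline\Pi=\frac{\nu^2\varepsilon^2}M\big(g_i^2(x)+g_j^2(y)\big),\qquad z=\frac{2g_i(x)g_j(y)}{g_i^2(x)+g_j^2(y)}\in[-1,1],$$
with the convention $0/0=0$. By a change of variables, $w=\int_{Q_i\times Q_j}z^2\,\overline\Pi$ does not depend on $(i,j)$, and
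$$c\,\varepsilon^2/M^2\le w\le C\varepsilon^2/M^2.$$

We have $(\sqrt{1+z}-\sqrt{1-z})^2\ge z^2$. Hence each pair $i<j$ with $s_is_j\ne s_i's_j'$ contributes at least $w/2$ to $h^2(\Pi_s,\Pi_{s'})$. With probability at least $1/3$, at least a quarter of the pairs are of this kind, and then $h^2(\Pi_s,\Pi_{s'})\ge c\varepsilon^2$.

On the other hand,
$$\int\frac{(\Pi_s-\overline\Pi)(\Pi_{s'}-\overline\Pi)}{\overline\Pi}=w\sum_{i<j}(s_is_i')(s_js_j').$$
By (4.1), the $\mathbb L_u$-norm of this variable is at most $uwM\le Cu\varepsilon^2/M$. Inequalities (4.2) and (4.3) show that Lemma 1 applies as soon as $n\varepsilon^2/M$ is below a small constant.

We choose
$$\varepsilon^2=c_2\min\{1,R^{1/b}/n\}^{2b/(2b+1)},\qquad M=\big\lfloor(c_1R/\varepsilon)^{1/b}\big\rfloor,$$
with $c_2\le1$. Then $M\ge2$ if $R_0$ is large enough, and $n\varepsilon^2/M\le Cc_2^{1+1/(2b)}$. Taking $c_2$ small proves (3.3).

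**Proof of (3.4).** Let $v_1,\dots,v_k$ be a system of $k$ bumps in $A_2$, and let $g_1,\dots,g_M$ be a system of $M\ge2$ bumps in $A_1$. We take the matrix $U_s$ of Section 4.2 with $\ell=M$. We define $\phi_j$ as the combination of $v_1,\dots,v_k,g_1,\dots,g_M$ whose coefficients form the $j$-th column of $U_s$.

The supports being disjoint, the resulting process can be generated as follows. Draw the finite process of Section 4.2, then replace each of its elements by an independent point whose density is the square of the corresponding bump. The finite process can be read off the result. The two experiments are therefore equivalent and have the same Hellinger distances, so (4.4) applies.

It remains to check the smoothness. For $j\ge1$, the entries of $(X^\top X)^j$ are at most $\tau^j/k$ in absolute value, and those of $X(X^\top X)^j$ are at most $t\tau^j$. The Taylor coefficients of $(1+x)^{-1/2}$ are bounded by one. Hence the upper block of $U_s$ differs from $I_k$ by at most $1/k$ in each entry, and the entries of the lower block are bounded by $2t$. By (4.7),
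$$|\phi_j|_{\beta,q}\le Ck^{\,b+1/2-1/\max\{q,1\}}+CM^b\sqrt{\tau/k}.$$
This is at most $R$ if $R_0$ is large enough and $\tau M^{2b}\le c_3kR^2$ for a small enough constant $c_3$.

We choose
$$\tau=c_4\min\{1,n_*/n\}^{2b/(4b+1)},\qquad M=\big\lfloor(c_3kR^2/\tau)^{1/(2b)}\big\rfloor,$$
with $c_4\le1/8$. Then $M\ge2$ for large $R_0$, and
$$\frac{n\tau^2}{kM}\le C\,\frac n{n_*}\,\tau^{2+1/(2b)}\le Cc_4^{2+1/(2b)}.$$
For small $c_4$ this is at most $c_0$, and (4.4) gives (3.4). ∎

### 4.5. Proof of Proposition 2

Cut $[0,1]^d$ into $M_i=\lceil M^{b/\beta_i}\rceil$ equal parts along each direction $i$. Let $|\phi|_{\beta,\infty}\le R$. By Whitney's inequality on boxes (Dahmen *et al.*, 1980), $\phi$ is uniformly within $C\sum_i\omega_i(\phi,1/M_i)\le CM^{-b}$ of a piecewise polynomial of degree less than $m_i$ in the $i$-th variable.

Cut each box further into $2m_i$ equal parts along direction $i$, and call the pieces *bins*. There are at most $CM$ bins. On a box, a polynomial of degree less than $2m_i$ in the $i$-th variable, for each $i$, is zero if its integrals over all the bins are zero. In one variable this holds because it has a root inside each bin, and the general case follows by tensorization.

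Let $P,P'$ be real polynomials on one box, of degree less than $m_i$ in the $i$-th variable. A product of nonzero polynomials is nonzero. By compactness and scaling, and then by the Cauchy–Schwarz inequality,
$$\|P-P'\|\,\|P+P'\|\le C\sum_V\Big|\int_V(P^2-P'^2)\Big|\le C\big(\|P\|+\|P'\|\big)\Big[\sum_V\big(\|P\mathbb 1_V\|-\|P'\mathbb 1_V\|\big)^2\Big]^{1/2},$$
where $V$ runs over the bins of the box. The larger of the two norms $\|P\pm P'\|$ is at least $(\|P\|+\|P'\|)/2$, and the smaller one is at least $\big\||P|-|P'|\big\|$. Therefore
$$\big\||P|-|P'|\big\|^2\le C\sum_V\big(\|P\mathbb 1_V\|-\|P'\mathbb 1_V\|\big)^2.$$

We sum over the boxes and use that $f\mapsto(\|f\mathbb 1_V\|)_V$ is $1$-Lipschitz. If $\Pi,\Pi'\in\mathcal P(1,R)$ induce the distributions $\pi,\pi'$ on the bins, we get
$$h^2(\Pi,\Pi')\le C\big[h^2(\pi,\pi')+M^{-2b}\big].$$
Applying (3.2) to the binned data gives $\mathcal T_n(\mathcal P(1,R))\le C(M^{3/4}/n+M^{-2b})$. We conclude by taking $M=\lceil n^{4/(8b+3)}\rceil$. ∎

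### 4.6. Proof of Theorem 3

We identify a configuration $\alpha$ with $\sigma\in\{-1,1\}^p$, where $\sigma_x=1$ if and only if $x\in\alpha$, and we set $\sigma_T=\prod_{x\in T}\sigma_x$. In this proof, norms and inner products of functions of $\sigma$ refer to the uniform probability.

For the process with kernel $K=(I+A)/2$, multilinearity gives $\mathbb E\,\sigma_T=\det A_{T,T}$. Its density with respect to the uniform probability is thus
$$f_A(\sigma)=\sum_T\det(A_{T,T})\,\sigma_T=\det\big(I+\operatorname{diag}(\sigma)A\big).$$
If the entries of $A$ are bounded by $a$ in modulus, Hadamard's inequality gives
$$\sum_{|T|\ge4}(\det A_{T,T})^2\le\sum_{j=4}^p\binom pjj^ja^{2j}\le\sum_{j=4}^p(epa^2)^j.\tag{4.8}$$

Define $t>0$ by $nt^6p^{3/2}=c_5$, where $c_5\le1$ is a small constant. Since $n\ge p^6$,
$$t\le c_5^{1/6}p^{-5/4}\quad\text{and}\quad np^4t^8\le c_5.\tag{4.9}$$
Let $A_0$ and $A_s$ be the Hermitian matrices with zero diagonal whose entries above the diagonal are $t\sqrt{-1}$ and $ts_{xy}$ respectively, where the $s_{xy}$ are random signs. Their Hilbert–Schmidt norms are at most $pt\le c_5^{1/6}$. They therefore define densities $\Pi_0,\Pi_s\in\mathcal D$, and we write $f_0,f_s$ for the corresponding functions. The diagonals being zero, $|\log f_0|$ and $|\log f_s|$ are at most $\sum_{j\ge2}(pt)^j/j$. For small $c_5$, these functions thus take their values in $[1/2,2]$.

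**The lower bound.** The principal minors of $A_0$ and $A_s$ of orders one and two coincide. For $T=\{x<y<z\}$, the minor of $A_0$ is zero and that of $A_s$ is $2t^3s_T$, where $s_T=s_{xy}s_{yz}s_{xz}$. Hence
$$f_s-f_0=\Delta_s+r_s,\qquad\Delta_s=2t^3\sum_{|T|=3}s_T\sigma_T,$$
where $r_s$ is orthogonal to $\Delta_s$ and satisfies $\|r_s\|^2\le Cp^4t^8$ by (4.8). In particular $\|f_s-f_0\|\le Cp^{3/2}t^3$, and for every $s$,
$$h^2(\Pi_s,\Pi_0)\ge\frac{\|\Delta_s\|^2}{16}=\frac{t^6}4\binom p3\ge c\,c_5\,\frac{p^{3/2}}n.\tag{4.10}$$

For any real coefficients $(a_T)$ indexed by the triangles,
$$\Big\|\sum_Ta_Ts_T\Big\|_u\le8u\Big(\sum_Ta_T^2\Big)^{1/2}.$$
To see this, colour the edges as in Section 4.2, and keep the triangles for which $xy$ and $yz$ are red and $xz$ is blue. Each triangle is kept with probability $1/8$ and is determined by its two red edges, so (4.1) applies conditionally. By Bessel's inequality, it follows that $\|\langle\Delta_s,F\rangle\|_u\le16ut^3\|F\|$ for every fixed function $F$.

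With $\overline\Pi=\Pi_0$, the integral in (4.3) equals
$$\zeta=\Big\langle\Delta_s,\frac{f_{s'}-f_0}{f_0}\Big\rangle+\Big\langle\Delta_{s'},\frac{r_s}{f_0}\Big\rangle+\Big\langle r_s,\frac{r_{s'}}{f_0}\Big\rangle.$$
We condition on $s'$ in the first term and on $s$ in the second. Using (4.9), we obtain
$$\|n\zeta\|_u\le Cu\,nt^6p^{3/2}+Cnp^4t^8\le Cc_5u.$$
By (4.2) and (4.3), we can fix $c_5$ so that $d_{TV}(\mathbb E\,\Pi_s^{\otimes n},\Pi_0^{\otimes n})\le1/20$. Together with (4.10), this gives the lower bound on $\mathcal G_n$.

A confidence set with coverage $9/10$ contains some $\Pi_s$ with probability at least $9/10$ under the mixture, hence at least $17/20$ under $\Pi_0$. Under $\Pi_0$, it therefore contains both $\Pi_0$ and some $\Pi_s$ with probability at least $3/4$. The statement on its diameter follows from (4.10).

**The upper bound.** Let $\Pi\in\mathcal D$ have kernel $(I+A)/2$. For $1\le|T|\le3$, set
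$$\vartheta_T=\det A_{T,T}-\det(A_0)_{T,T}.$$
The vector $\vartheta$ has at most $p^3$ coordinates and is estimated without bias from the empirical means of the $\sigma_T$. Let $\eta=\sqrt{(\log p)/n}$. Since $n\ge p^6$, we have $\eta\le p^{-1/2}n^{-1/3}\le Ct^2$.

Our first test rejects if the estimate of some $\vartheta_T$ with $|T|\le2$ exceeds $C_1\eta$ in absolute value. By Hoeffding's inequality, for $C_1$ large enough, it rejects with probability at most $1/20$ under $\Pi_0$. It rejects with probability at least $19/20$ under $\Pi$, unless
$$|\vartheta_T|\le2C_1\eta\quad\text{for all }|T|\le2.\tag{4.11}$$

Assume (4.11), which holds in particular for $\Pi_0$. Then $|A_{xx}|\le Ct^2$ and, for $x\neq y$,
$$|A_{xy}|^2=A_{xx}A_{yy}+t^2-\vartheta_{\{x,y\}}\le Ct^2.$$
Hadamard's inequality yields $f_A\le\exp(Cp^2t^2)\le C$. Since $pt^2\le p^{-3/2}$, the sum in (4.8) is at most $Cp^4t^8\le C/n$. As $f_0\ge1/2$, we deduce that
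$$h^2(\Pi,\Pi_0)\le\|f_A-f_0\|^2\le|\vartheta|^2+C/n.\tag{4.12}$$

Let $\widehat\vartheta$ and $\widehat\vartheta'$ be the estimates of $\vartheta$ built on two disjoint subsamples of size $\lfloor n/2\rfloor$. Because $f_A\le C$, their covariance matrix has operator norm at most $C/n$. Their inner product thus has mean $|\vartheta|^2$ and variance at most $C(|\vartheta|^2/n+p^3/n^2)$.

Our second test rejects when this inner product exceeds $C_2p^{3/2}/n$. By Chebyshev's inequality, for $C_2$ large enough, it rejects with probability at most $1/20$ under $\Pi_0$. It rejects with probability at least $19/20$ when (4.11) holds and $|\vartheta|^2\ge2C_2p^{3/2}/n$. In view of (4.12), rejecting when either test does gives a test that separates at level $Cp^{3/2}/n$. ∎
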